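# Uniform Stability Beyond Linear Predictors for Classification in $\ell_p$-Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a uniformly stable learner can compete with the linear predictors in an $\ell_p$-ball, $p>2$, under the logistic, squared or smoothed hinge loss. Uniformly convex regularization makes both the stability and the excess risk of order $n^{-1/p}$ [VMR24]. We prove that in high dimension no linear predictor improves on this risk by more than a logarithmic factor, however large its norm. We then give a black-box reduction that returns a uniformly stable *additive* predictor and improves on it by a power of $n$. The reduction is optimal at every level of stability: up to constants, the smallest dimension-free excess risk of a $\gamma$-uniformly stable learner is
$$(1+\gamma n)^{-1/(p-1)}+n^{-2/\max\{p+2,\,2p-1\}}.$$

## 1 Introduction

We study the statistical limits of binary classification in non-Euclidean geometry. Fix $2<p<\infty$, let $s=p/(p-1)$, and let $B_p,B_s\subset\mathbb R^d$ be the corresponding unit balls. Examples $(a,b)$ follow an unknown distribution $P$ on $B_s\times\{\pm1\}$. For a smooth convex loss $\phi$, the *population risk* and the *excess risk* of a predictor $h:B_s\to\mathbb R$ are
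$$f(h)=\mathbb E_P\,\phi(b\,h(a)),\qquad \delta f(h)=f(h)-\min_{x\in B_p}f(\langle x,\cdot\rangle).$$

A learner $\mathcal A$ maps a sample $S$ of $n$ independent examples to a predictor $h_S$. Let $\mathcal E_{\rm stab}$ be its uniform stability, and let $\mathcal E_{\rm opt}$ bound the amount by which its empirical risk exceeds the minimum over $B_p$. Then [BE02]
$$\mathbb E\,\delta f(h_S)\le \mathcal E_{\rm stab}+\mathcal E_{\rm opt}.\tag{1}$$

Vary, Martínez-Rubio and Rebeschini [VMR24] make both terms $O(n^{-1/p})$ by regularizing with $\|x\|_p^p$, and the problem above is their application. Their matching lower bound concerns linear losses and estimators confined to the ball. In classification, however, the ball only specifies the benchmark. The learner may use a longer vector, a nonlinear rule, or a different amount of stability. This leads to the following question.

> *Can any of these freedoms improve the rate $n^{-1/p}$, and what is the best excess risk at a prescribed level of uniform stability?*

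### 1.1 Contributions

We answer the question up to constants for general predictors, and up to logarithmic factors for linear ones. Throughout,
$$\varepsilon_n=n^{-2/\max\{p+2,\,2p-1\}}.$$
This is polynomially smaller than $n^{-1/p}$ for every $p>2$. For example, at $p=3$ the two rates are $n^{-2/5}$ and $n^{-1/3}$.

**A barrier for all linear predictors.** Theorem 4 shows that every estimator with values in $\mathbb R^d$ has excess risk $\widetilde\Omega(n^{-1/p})$, in a dimension polynomial in $n$. It assumes nothing about the norm, stability or running time of the estimator.

**A stable black-box reduction that crosses the barrier.** Algorithm 1 shrinks the rare parts of each feature, calls a solver for the $\ell_p$-regularized problem, and adds one explicit correction. Its output has the form $\sum_j u_j(a_j)$. It attains excess risk $O(\varepsilon_n)$ in every dimension and is uniformly stable (Theorem 7).

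**The optimal trade-off between stability and risk.** Theorem 6 matches the reduction at every stability level $\gamma$. The resulting curves for linear and general predictors agree for $\gamma\le n^{-1/p}$ and separate beyond it (Corollary 9). The estimator of [VMR24] lies at the point where they separate. To improve on it polynomially, a learner must be both nonlinear and less stable. Table 1 collects the rates.

| Learners | Lower bound | Upper bound |
|---|---|---|
| Linear, any norm | $\widetilde\Omega(n^{-1/p})$ (Theorem 4) | $O(n^{-1/p})$ [VMR24] |
| Arbitrary | $\Omega(\varepsilon_n)$ (Theorem 6) | $O(\varepsilon_n)$ (Theorem 7) |
| Arbitrary, $\gamma$-stable | $\Omega((1+\gamma n)^{-1/(p-1)}+\varepsilon_n)$ (Theorem 6) | $O((1+\gamma n)^{-1/(p-1)}+\varepsilon_n)$ (Corollary 9) |

*Table 1: Dimension-free bounds on the expected excess risk.*

### 1.2 Related work

Uniform stability was introduced by Bousquet and Elisseeff [BE02]. Its trade-off with optimization error is studied in [CJY18], and black-box conversions are given in [AK22] for $p=2$ and in [VMR24] for general $p$. These works control the risk through (1), which cannot certify a rate below $n^{-1/p}$ (Remark 10). The lower bounds for $\ell_p$ geometry in [Sri12, LD19, VMR24] keep the estimator in the ball, so our upper bound is consistent with them. Optimal accuracy under a stability constraint is studied for VC classes in [DwF18, DaF20] and for statistical estimation in [CLB26].

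The closest work on unrestricted predictors is by Rakhlin, Sridharan and Tsybakov [RST17]. For the squared loss and classes of empirical entropy $O(\epsilon^{-p})$, they prove the upper bound $n^{-1/p}$. For one such class, defined on the basis vectors, they prove the lower bounds $n^{-2/(p+2)}$ and $n^{-1/(p-1)}$. Theorem 6 starts from the same kind of instance. By also hiding the distribution of the features, it obtains the larger term $n^{-2/(2p-1)}$.

Nonlinear predictors are known to improve the dependence on the radius or on the dimension in Euclidean least squares and logistic regression; see [Sha15, FKLMS18, VZ20, MVZ21]. Here all radii equal one and the improvement is in the exponent of $n$. There is no such improvement at $p=2$, where the proof of Theorem 6 gives the lower bound $n^{-1/2}$.

Several of our tools have precedents. Threshold features underlie the histogram intersection kernel [BOV03]. Our correction is a functional gradient step, as in boosting [Fri01]. Averaging over subsamples is a standard way to gain stability [EEP05, DwF18]. Lemma 5 draws on the construction of priors by polynomial approximation, as in [WY16], and on the heavy-tailed priors of the two-envelope paradox [Bro95].

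**Notation and terminology.** We identify $x\in\mathbb R^d$ with the predictor $\langle x,\cdot\rangle$ and write $f_S$ for the empirical risk. The symbol $\mathbb E_P$ averages over a fresh example, $\|\cdot\|_P$ is the $L_2(P)$ norm, and $\mathbb E$ averages over all randomness. Constants in $O,\Omega,\lesssim,\asymp$ and the meaning of "large $n$" depend only on $p$ and $\phi$. A tilde hides powers of $\log n$.

## 2 Preliminaries

### 2.1 Losses and algorithmic stability

**Assumption 1.** *The loss $\phi:\mathbb R\to[0,\infty)$ is convex, $\phi'$ is $1$-Lipschitz, and $|\phi'|\le1$ on $[-1,1]$. Moreover $\kappa:=-\phi'(0)>0$, and for some $c_0>0$,*
$$\phi(t)+\phi(-t)-2\phi(0)\ge c_0t^2\qquad(|t|\le1).$$

The assumption is in force throughout, although the upper bounds use only its first sentence. After division by a constant, it holds for the logistic loss, the squared loss $(1-t)^2$, and the smoothed hinge loss. Other fixed radii are covered by rescaling the argument of $\phi$.

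**Definition 2 (Uniform stability).** *The uniform stability $\mathcal E_{\rm stab}(\mathcal A)$ is the supremum of*
$$|\phi(b\,h_S(a))-\phi(b\,h_{S'}(a))|$$
*over all $(a,b)$ and all samples $S,S'$ differing in one example. A learner is $\gamma$-stable if $\mathcal E_{\rm stab}\le\gamma$.*

Our lower bounds also apply to randomized learners, with each of the two losses averaged over the internal randomness.

### 2.2 Threshold features

Let $\mathcal I=\{1,\dots,d\}\times(0,1)$, and let $\nu$ be the measure with density $s\,t^{s-1}$ on each copy of $(0,1)$. For $\omega=(j,t)\in\mathcal I$, define
$$\chi_\omega(a)=\operatorname{sgn}(a_j)\mathbf 1\{|a_j|>t\},\qquad y_x(\omega)=\frac{x_j}{s\,t^{s-1}},\qquad q(\omega)=\mathbb E_P|\chi_\omega(a)|.$$
We call $q(\omega)$ the *frequency* of the feature $\omega$. We omit $\omega$ inside integrals.

**Lemma 3 (Threshold representation).** *For $a\in B_s$ and $x\in B_p$,*
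$$\langle x,a\rangle=\int y_x\chi(a)\,d\nu,\qquad \int|\chi(a)|\,d\nu\le1,\qquad\int q\,d\nu\le1.$$
*For every $u>0$,*
$$\int_{|y_x|>u}|y_x|^k d\nu\le\frac{p\,u^{k-p}}{p-k}\quad(0<k<p),\qquad \int_{|y_x|\le u}|y_x|^k d\nu\le\frac{k\,u^{k-p}}{k-p}\quad(k>p).\tag{2}$$
*For every $\beta\in L_2(\nu)$,*
$$\Big\|\int\beta\chi(\cdot)\,d\nu\Big\|_P^2\le\int\beta^2q\,d\nu.\tag{3}$$

The proof is in Appendix A. Inequality (3) lets us treat the features one at a time, whatever the dependence between the coordinates of $a$.

## 3 Lower bounds on the expected excess risk

### 3.1 Linear predictors of arbitrary norm

The usual hard instances place the features on basis vectors, and on them a linear predictor gains a great deal by leaving the ball. The next theorem therefore needs a different construction.

**Theorem 4 (Linear predictors).** *Let $n$ be large and $d\ge n^{3+8p/(p-2)}$. For every estimator $\hat x$ with values in $\mathbb R^d$, there is a distribution $P$ such that*
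$$\mathbb E\,\delta f(\hat x)\gtrsim n^{-1/p}(\log n)^{-4/(p-2)}.$$

The proof is in Appendix B.2. We build a prior on $P$ under which $\mathbb E_P[ba]$ has $\ell_s$-norm nearly $n^{-1/p}$, while its posterior mean is essentially zero with high probability. By convexity, no linear predictor can then improve appreciably on the zero vector. Each coordinate is generated by the following lemma.

**Lemma 5 (A mean that the sample does not predict).** *Let $K,J\ge1$ be integers, $M=(2K)^{4/(2-s)}$ and $W=M^J$. There is a random, finitely supported probability measure $\mu$ on $[-W,W]$ with the following properties. If $\theta$ is the mean of $\mu$ and $\xi_1,\dots,\xi_K$ are conditionally independent draws from $\mu$, then:*

1. *$|\theta|\ge1$ always, and $\mathbb E|\xi_1|^s\le9M^{s-1}$;*
2. *$\mathbb E[\theta\mid\xi_1,\dots,\xi_K]=0$ on the event $\max_l|\xi_l|<W$;*
3. *$\Pr(|\xi_1|=W)\le M^2W^{-1-s/2}$.*

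The proof is in Appendix B.1. Some exceptional event is unavoidable in the second statement, because $\mathbb E[\theta\xi_1]=\mathbb E\theta^2\ge1$. The construction moves all of this correlation onto very rare values of size $W$. Since $s<2$, these values contribute almost nothing to the $s$-th moment.

### 3.2 Arbitrary predictors

**Theorem 6 (Stable learners).** *Let $n$ be large, $d\ge n^2$ and $\gamma\in[0,\infty]$. For every $\gamma$-stable learner, there is a distribution $P$ such that*
$$\mathbb E\,\delta f(h_S)\gtrsim(1+\gamma n)^{-1/(p-1)}+\varepsilon_n.$$

The proof is in Appendix B.3. A learner can compensate for the coordinates it has not seen by making larger predictions on those it has. Stability limits how large these predictions can be. So does the possibility that an observed coordinate carries only noise.

## 4 Black-box uniform stability with additive predictors

Algorithm 1 has one parameter $m$, which selects a point on the trade-off between risk and stability. The choice $m=\lfloor n/2\rfloor$ gives the smallest risk bound.

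---

**Algorithm 1: Shrink, solve and correct**

**Input:** a sample of size $n$ and an integer $1\le m\le n/2$.

Set $\varepsilon=\varepsilon_m$, $\lambda=1/(m\varepsilon)$ and $D(v)=v+\sqrt{\lambda v}+\varepsilon^{p-1}$. Form $\lfloor n/(2m)\rfloor$ disjoint blocks of $2m$ examples. Split each block into halves $S_1,S_2$, and let $\hat q_1(\omega),\hat q_2(\omega)$ be the averages of $|\chi_\omega(a)|$ over these halves. On each block:

1. **Shrink.** Put $\hat\psi=\hat q_1/(\hat q_1+\lambda)$ and
$$T(a)_j=\operatorname{sgn}(a_j)\int_0^{|a_j|}\hat\psi(j,t)\,dt.$$
2. **Solve.** With any solver, find an $\varepsilon^{p+1}$-minimizer $\hat x$ over $B_p$ of
$$F(x)=\frac1m\sum_{(a,b)\in S_1}\phi(b\langle x,T(a)\rangle)+\varepsilon\|x\|_p^p.$$
Put $h(a)=\langle\hat x,T(a)\rangle$ and $r(a,b)=-b\,\phi'(b\,h(a))$.
3. **Correct.** Put
$$\hat\rho(\omega)=\frac1m\sum_{(a,b)\in S_2}r(a,b)\chi_\omega(a),\qquad \beta=\frac{\hat\rho}{D(\hat q_2)},\qquad g(a)=\int\beta\chi(a)\,d\nu.$$

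**Output:** the average $h_S$ of the predictors $h+g$ over the blocks.

---

Step 2 is the regularized problem of [VMR24], applied to the shrunken features. For each coordinate $j$, the functions $\hat\psi(j,\cdot)$ and $\beta(j,\cdot)$ are step functions with at most $m$ jumps. Steps 1 and 3 therefore reduce to sorting and summation.

**Theorem 7 (Risk and stability of the reduction).** *For every $d$, $P$ and $1\le m\le n/2$, Algorithm 1 satisfies*

1. *$\mathbb E\,\delta f(h_S)=O(\varepsilon_m)$;*
2. *$\mathcal E_{\rm stab}\le192\,\varepsilon_m^{1-p}/n$.*

The proof, in Appendix C.2, does not use (1). Shrinking makes the problem in Step 2 learnable to accuracy $\varepsilon$, but discards the signal carried by rare features. Up to $O(\varepsilon)$, the resulting loss is linear in the correlations of those features with the residual $r$. The next lemma shows that Step 3 gains a quadratic function of the same correlations. Completing the square then shows that the gain covers the loss.

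**Lemma 8 (Gain of the correction).** *Let $\rho(\omega)=\mathbb E_P[r\chi_\omega(a)]$. On each block,*
$$\mathbb E[f(h+g)\mid S_1]\le f(h)-\frac12\int\frac{\rho^2}{D(q+1/m)}\,d\nu+\frac\varepsilon2.$$

The proof is in Appendix C.1. To state the full trade-off, define
$$\mathcal M_n(\gamma)=\sup_d\ \inf_{\mathcal E_{\rm stab}(\mathcal A)\le\gamma}\ \sup_P\ \mathbb E\,\delta f(h_S).$$
Define $\mathcal M_n^{\rm lin}(\gamma)$ in the same way for learners that return a vector in $\mathbb R^d$.

**Corollary 9 (Optimal trade-off).** *For large $n$, uniformly over $\gamma\in[0,\infty]$,*
$$\mathcal M_n(\gamma)\asymp(1+\gamma n)^{-1/(p-1)}+\varepsilon_n,$$
$$(1+\gamma n)^{-1/(p-1)}+\frac{n^{-1/p}}{(\log n)^{4/(p-2)}}\ \lesssim\ \mathcal M_n^{\rm lin}(\gamma)\ \lesssim\ (1+\gamma n)^{-1/(p-1)}+n^{-1/p}.$$

The proof is in Appendix C.3.

**Remark 10 (Optimal learners are less stable than they are accurate).** The smallest stability level compatible with risk $O(\varepsilon_n)$ is of order $\varepsilon_n^{1-p}/n$. This equals $n^{-(4-p)/(p+2)}$ for $p\le3$ and $\sqrt{\varepsilon_n}$ for $p\ge3$. In both cases it is polynomially larger than $n^{-1/p}$. Moreover, when $d\ge n^2$, (1) and Theorem 6 give
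$$\mathcal E_{\rm stab}+\mathcal E_{\rm opt}\gtrsim(1+n\mathcal E_{\rm stab})^{-1/(p-1)}.$$
Hence the right-hand side of (1) is $\Omega(n^{-1/p})$ for every learner.

## 5 Conclusion

For classification in $\ell_p$-balls with $p>2$, the rate $n^{-1/p}$ is essentially optimal among linear predictors and among $n^{-1/p}$-stable learners. It is not optimal among all learners. Coordinatewise shrinkage and one correction step turn a solver for the regularized problem into a learner that is optimal at every stability level. Our bounds are in expectation and concern the worst case over the dimension. We leave open high-probability bounds and the exact logarithmic factor for linear predictors.

## A Supporting lemmata

The parameters of Algorithm 1 satisfy $\varepsilon\le1$ and $m=\varepsilon^{-\max\{p+2,2p-1\}/2}$. Consequently,
$$\frac1m=\lambda\varepsilon,\qquad \varepsilon^{p-1}\le\lambda=\min\{\varepsilon^{p/2},\varepsilon^{p-3/2}\}.\tag{4}$$

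**Proof of Lemma 3.** The first three claims follow from $\int_0^1\chi_{(j,t)}(a)\,dt=a_j$ and $\int|\chi(a)|\,d\nu=\|a\|_s^s$.

If $|y_x(j,t)|>u$, then $t^s<(|x_j|/u)^p$, because $s/(s-1)=p$. Summing over $j$ gives $\nu\{|y_x|>u\}\le u^{-p}$. The two integrals in (2) are therefore at most
$$u^{k-p}+\int_u^\infty kv^{k-1-p}\,dv\qquad\text{and}\qquad\int_0^ukv^{k-1-p}\,dv,$$
respectively. Finally, Cauchy–Schwarz gives $(\int\beta\chi(a)\,d\nu)^2\le\int\beta^2|\chi(a)|\,d\nu$, and averaging over $a$ gives (3). ∎

**Lemma 11 (Uniform deviation bound).** *Let $e:\mathcal I\to[0,\infty)$ be random, with $\mathbb Ee\le2\sqrt\varepsilon\,q$ and $\mathbb Ee^2\le q/m$ pointwise. Then*
$$\mathbb E\sup_{x\in B_p}\int|y_x|\,e\,d\nu=O(\varepsilon).$$

*Proof.* Split the integral at $|y_x|=\sqrt\varepsilon$. By Cauchy–Schwarz and (2),
$$\int|y_x|e\,d\nu\le\sqrt\varepsilon\int e\,d\nu+\Big(\frac p{p-2}\,\varepsilon^{1-p/2}\int e^2d\nu\Big)^{1/2}.$$
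The right-hand side does not depend on $x$. Take expectations and use Jensen's inequality, $\int q\,d\nu\le1$ and $1/m\le\varepsilon^{1+p/2}$. ∎

**Lemma 12 (Gain from a biased label).** *There is $C_\phi$ such that, for all $t\in\mathbb R$ and $|v|\le1$,*
$$\tfrac{1+v}2\phi(t)+\tfrac{1-v}2\phi(-t)\ge\phi(0)-C_\phi v^2.$$

*Proof.* By symmetry, take $v\ge0$. Let $v_0=\min\{1/2,c_0/(4\kappa)\}$. If $v>v_0$, nonnegativity of $\phi$ gives the claim with constant $\phi(0)/v_0^2$.

Suppose $v\le v_0$. By Assumption 1 and convexity, $\phi(t)+\phi(-t)-2\phi(0)\ge c_0\min\{t^2,|t|\}$ for all $t$. The left-hand side of the claim equals
$$\tfrac{1-v}2(\phi(t)+\phi(-t))+v\phi(t)\ge\phi(0)+\tfrac{c_0}4\min\{t^2,|t|\}-\kappa v|t|\ge\phi(0)-\frac{\kappa^2v^2}{c_0}.\qquad∎$$

The last lemma is the uniform convexity argument of [VMR24], in the form that we need.

**Lemma 13 (Perturbed minimizers).** *Let each of $F,F'$ be a continuous convex function on $B_p$ plus $\varepsilon\|x\|_p^p$, for some $\varepsilon>0$. Let $x_F,x_{F'}$ be their minimizers. Then*
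$$F(x)-F(x_F)\ge2^{1-p}\varepsilon\|x-x_F\|_p^p\qquad(x\in B_p).$$
*If $F-F'$ is $\ell$-Lipschitz in $\|\cdot\|_p$, then $\|x_F-x_{F'}\|_p^{p-1}\le2^{p-2}\ell/\varepsilon$.*

*Proof.* Clarkson's inequality gives
$$F(x_F)\le F\big(\tfrac{x+x_F}2\big)\le\tfrac12\big(F(x)+F(x_F)\big)-2^{-p}\varepsilon\|x-x_F\|_p^p,$$
which is the first claim. For the second, apply it to $F$ at $x_{F'}$ and to $F'$ at $x_F$, and add the two inequalities. ∎

## B Proofs for results in Section 3

### B.1 Proof of Lemma 5

Put $\tau=2/M$. Note that $4K^2=M^{1-s/2}$ and $M\ge4K$.

By the Markov brothers' inequality, every polynomial $Q$ of degree at most $K$ satisfies
$$|Q(0)-Q(\tau)|\le2K^2\tau\max_{[0,1]}|Q|=M^{-s/2}\max_{[0,1]}|Q|.$$
On this finite-dimensional space with the maximum norm, the dual unit ball is the convex hull of the signed point evaluations. Hence there are finitely many points $t_e\in[0,1]$ and reals $w_e$ such that, for all such $Q$,
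$$Q(0)-Q(\tau)=\sum_ew_eQ(t_e),\qquad\sum_e|w_e|\le M^{-s/2}.\tag{5}$$

For a finite positive measure $\pi$ on probability measures, define the signed measure
$$\Theta(\pi)=\int\theta(\mu)\,\mu^{\otimes K}\,d\pi(\mu)$$
on $\mathbb R^K$, where $\theta(\mu)$ is the mean of $\mu$. We construct $\pi_0,\dots,\pi_J$ so that, for $0\le l<J$,
$$\Theta(\pi_0+\dots+\pi_l)=\sum_ic_i\,\mu_i^{\otimes K},\qquad\sum_i|c_i|\le M^{-ls/2}.\tag{6}$$
Here the sum is finite, the $c_i$ are nonzero, and each $\mu_i$ is a finitely supported probability measure on $[-M^l,M^l]$. Let $\pi_0$ put unit mass on the Dirac measure $\delta_1$, which gives (6) for $l=0$.

**Inductive step.** Given (6), define
$$\mu_{i,t}=(1-t)\mu_i+t\,\delta_{-\operatorname{sgn}(c_i)M^{l+1}}\qquad(0\le t\le1).$$
The mean of $\mu_{i,\tau}$ is $(1-\tau)\theta(\mu_i)-2\operatorname{sgn}(c_i)M^l$. Its sign is opposite to that of $c_i$, and its modulus is at least $M^l$.

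If $l+1<J$, let $\pi_{l+1}$ put mass $|c_i|/|\theta(\mu_{i,\tau})|$ on each $\mu_{i,\tau}$. The map $t\mapsto\mu_{i,t}^{\otimes K}$ is a polynomial of degree at most $K$, so (5) yields
$$\Theta(\pi_0+\dots+\pi_{l+1})=\sum_ic_i\big(\mu_{i,0}^{\otimes K}-\mu_{i,\tau}^{\otimes K}\big)=\sum_{i,e}c_iw_e\,\mu_{i,t_e}^{\otimes K}.$$
This is (6) at level $l+1$.

**Last step.** If $l+1=J$, use the same masses multiplied by $(1-\tau)^{-K}\le2$. On $(-W,W)^K$ we have $(1-\tau)^{-K}\mu_{i,\tau}^{\otimes K}=\mu_i^{\otimes K}$. Hence $\Theta(\pi_0+\dots+\pi_J)$ vanishes on this set. Draw $\mu$ from the normalization of $\pi_0+\dots+\pi_J$. This proves Statement 2, and $|\theta|\ge1$ holds by construction.

**Moments.** The normalizing constant is at least one. The total mass of $\pi_{l+1}$ is at most $2M^{-l(1+s/2)}$. Each measure in its support has $s$-th absolute moment at most $M^{ls}+\tau M^{(l+1)s}\le3M^{ls+s-1}$. Therefore
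$$\mathbb E|\xi_1|^s\le1+6M^{s-1}\sum_{l\ge0}(4K^2)^{-l}\le9M^{s-1}.$$
Only the measures in the support of $\pi_J$ charge $\pm W$, and each gives it mass $\tau$. Thus
$$\Pr(|\xi_1|=W)\le2\tau M^{-(J-1)(1+s/2)}\le M^2W^{-1-s/2}.\qquad∎$$

### B.2 Proof of Theorem 4

Apply Lemma 5 with $K=\lceil\log n\rceil$ and the least $J\ge1$ for which $W^{1-s/2}\ge n^4$. Set
$$k=\lceil n^2W^s\rceil,\qquad Z^s=54M^{s-1}k/n.$$
We have $W^s\le M^sn^{8p/(p-2)}$, and $M$ is polylogarithmic in $n$. Hence $k\le d$ for large $n$, and we work on the first $k$ coordinates.

**The prior.** Draw independent copies $\mu_1,\dots,\mu_k$ of $\mu$, with means $\theta_j$. Given these measures, let $z$ have independent coordinates $z_j=A_j\xi_j/Z$, where $\xi_j\sim\mu_j$ and $A_j$ is an independent Bernoulli variable of mean $1/n$. Call coordinate $j$ *active* if $A_j=1$.

With probability $1/2$, put $z'=z\,\mathbf 1\{\|z\|_s\le1\}$. Otherwise let $z'$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$. Let $P$ be the law of $(bz',b)$ for an independent uniform sign $b$. Its features always lie in $B_s$, and $f(x)=\mathbb E_P\phi(\langle x,z'\rangle)$.

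After averaging over the prior, the variables $n|z_j|^s$ are independent and lie in $[0,1]$, and their sum has mean at most $n/6$. The exponential moment bound gives
$$\Pr(\|z\|_s>1)\le e^{(e-1)n/6-n}\le2^{-n}.\tag{7}$$

**The benchmark.** Take $x_j=k^{-1/p}\operatorname{sgn}\theta_j$, so that $x\in B_p$. Since $|\theta_j|\ge1$,
$$\mathbb E\langle x,z\rangle\ge\frac{k^{1/s}}{nZ}\ge\frac{(nM)^{-1/p}}{54}.$$
By (7), truncating $z$ changes this expectation by at most $k2^{-n}$. When $\|z\|_s\le1$, Hölder's inequality gives $|\langle x,z\rangle|^p\le k^{-1}\sum_jA_j$, which has mean $1/n$. Since also $k\ge n$, we obtain $\mathbb E\langle x,z'\rangle^2\le n^{-2/p}$. Smoothness of $\phi$ now gives
$$\mathbb E\min_{B_p}f\le\phi(0)-\frac\kappa{108}(nM)^{-1/p}+O(n^{-2/p}).\tag{8}$$

**The estimator.** We have $\phi\ge0$ and $\phi(-|t|)\ge\kappa|t|$. The basis vectors in the mixture therefore force $f(x)\ge\kappa\|x\|_1/(4k)$ for all $x\in\mathbb R^k$. Replacing $\hat x$ by zero whenever $\|\hat x\|_1>4k\phi(0)/\kappa$ can only decrease its risk. So assume $\|\hat x\|_1\le4k\phi(0)/\kappa$.

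Generate the sample from conditionally independent sequences $\xi_{j,1},\xi_{j,2},\dots$ drawn from $\mu_j$, using $\xi_{j,l}$ the $l$-th time coordinate $j$ is active. Let $\mathcal G$ be the $\sigma$-field generated by:

- the variables $\xi_{j,l}$ with $l\le K$;
- the activation variables, mixture choices, basis vectors and labels of the $n$ examples;
- the internal randomness of the estimator.

Let $G\in\mathcal G$ be the event that no coordinate is active more than $K$ times and that $|\xi_{j,l}|<W$ for all $j$ and all $l\le K$. Since $K!$ grows faster than every power of $n$,
$$\Pr(G^c)\le\frac k{K!}+kKM^2W^{-1-s/2}\le\frac k{K!}+\frac{2KM^2}{n^2}\le\frac1n$$
for large $n$.

The vector $\mathbf 1_G\hat x$ is $\mathcal G$-measurable. By independence of the coordinates and Lemma 5, $\mathbb E[\theta_j\mid\mathcal G]=0$ on $G$. Hence $\mathbb E[\mathbf 1_G\langle\hat x,z\rangle]=0$ for a fresh copy of $z$. Use $\phi\ge0$ off $G$, and $\phi(t)\ge\phi(0)-\kappa t$ on $G$. Together with (7) and $\|z\|_\infty\le1$, this gives
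$$\mathbb Ef(\hat x)\ge\phi(0)\Pr(G)-2k\phi(0)2^{-n}=\phi(0)-O(1/n).$$

Subtracting (8), the excess risk averaged over the prior is $\Omega((nM)^{-1/p})$. The same bound then holds for some $P$. Finally,
$$M^{1/p}\asymp(\log n)^{4(p-1)/(p(p-2))}\le(\log n)^{4/(p-2)}.\qquad∎$$

### B.3 Proof of Theorem 6

Let $\sigma$ be uniform on $\{\pm1\}^k$ and put $t=k^{-1/p}$, so that $t\sigma\in B_p$. Below, $A$ is a sufficiently large constant. Each choice of $k$ is at most $n^2$ for large $n$.

**The stability term.** We may assume $\gamma\le1$, since otherwise this term is at most $\varepsilon_n$. Let $a=e_j$ with $j$ uniform in $\{1,\dots,k\}$, and let $b=\sigma_j$.

Obtain $S^j$ from $S$ by replacing every example at $e_j$ with $(0,1)$. This changes $n/k$ examples on average, and $S^j$ is independent of $\sigma_j$. Stability and convexity give
$$\mathbb E\phi(\sigma_jh_S(e_j))\ge\mathbb E\phi(\sigma_jh_{S^j}(e_j))-\frac{\gamma n}k\ge\phi(0)-\frac{\gamma n}k.$$
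The benchmark $t\sigma$ has risk at most $\phi(0)-\kappa t+t^2/2$. With $k=\lceil A(1+\gamma n)^{p/(p-1)}\rceil$, the average excess risk is therefore at least $\kappa t/2\asymp(1+\gamma n)^{-1/(p-1)}$.

**The statistical term.** Fix $\alpha\in(0,1]$. In addition to $\sigma$, draw $H_1,\dots,H_{2n}$ independently and uniformly from $\{1,\dots,k\}$. Given $(\sigma,H)$, an example is of one of two equally likely types.

- *Signal:* $a=e_j$ with $j$ uniform, and $b$ has mean $\alpha\sigma_j$.
- *Noise:* $a=e_{H_U}$ for a uniform slot $U\in\{1,\dots,2n\}$, and $b$ is a uniform sign.

Let $\bar\pi_j$ and $\bar\sigma_j$ be the posterior means of $P(a=e_j)$ and of $\sigma_j$ given $S$. Since $\mathbb E_P[b\mathbf 1\{a=e_j\}]=\alpha\sigma_j/(2k)$, Lemma 12 gives
$$\mathbb E[f(h_S)\mid S]\ge\phi(0)-C_\phi\sum_j\frac{\alpha^2\bar\sigma_j^2}{4k^2\bar\pi_j}.\tag{9}$$

We first bound the numerators. If $e_j$ does not occur in $S$, then $\bar\sigma_j=0$. Revealing the types of the examples can only increase $\mathbb E\bar\sigma_j^2$. Once they are revealed, $N$ signal examples at $e_j$ carry mutual information at most $N\alpha^2$ about $\sigma_j$. By Pinsker's inequality, the mean square of the posterior mean is at most twice this information. On average there are $n/2$ signal examples in total, so
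$$\sum_j\mathbb E\bar\sigma_j^2\le\alpha^2n.$$

For the denominators, we always have $\bar\pi_j\ge1/(2k)$. Suppose that example $i$ equals $(e_j,b)$. Condition on $\sigma$ and on all the other examples, including their types and slots. At least half of the slots are unused, and their values are still uniform. Under this conditioning, example $i$ is noise and equals $(e_j,b)$ with probability at least $1/(8k)$. It is signal and equals $(e_j,b)$ with probability at most $1/(2k)$.

Thus the posterior probability that example $i$ is noise is at least $1/5$. In that case $P(a=e_j)\ge1/(4n)$. Hence $\bar\pi_j\ge1/(20\min\{n,k\})$ whenever $e_j$ occurs in $S$.

The benchmark has risk at most $\phi(0)-\kappa\alpha t/2+t^2/2$. By (9), the average excess risk is at least
$$\frac{\kappa\alpha t}2-\frac{t^2}2-5C_\phi\frac{\alpha^4n\min\{n,k\}}{k^2}.$$
Taking $\alpha=1$ and $k=\lceil An^{2p/(2p-1)}\rceil$ gives $\Omega(n^{-2/(2p-1)})$. Taking $\alpha=2t/\kappa$ and $k=\lceil An^{p/(p+2)}\rceil$ gives $\Omega(n^{-2/(p+2)})$. The largest of the three lower bounds proves the theorem. ∎

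## C Proofs for results in Section 4

Since $0\le\hat\psi\le1$, the map $T$ sends $B_s$ into $B_s$. Hence $|h|\le1$ and $|r|\le1$. It follows that $|\hat\rho|\le\hat q_2$, $|\beta|\le1$ and $|g|\le1$.

### C.1 Proof of Lemma 8

Condition on $S_1$. By smoothness and (3),
$$f(h+g)\le f(h)-\mathbb E_P[rg]+\tfrac12\|g\|_P^2\le f(h)-\int\big(\beta\rho-\tfrac12q\beta^2\big)\,d\nu.$$

Fix $\omega$ with $q>0$; elsewhere the integrand vanishes. The count $N=m\hat q_2$ is binomial with parameters $(m,q)$. Given $N$, the variable $m\hat\rho$ is a sum of $N$ independent variables in $[-1,1]$ with mean $v=\rho/q$.

Put $\zeta=\hat q_2/D(\hat q_2)\le1$. Since $D(\hat q_2)^2\ge\lambda\hat q_2$,
$$\mathbb E[\beta\mid N]=v\zeta,\qquad\mathbb E[\beta^2\mid N]\le v^2\zeta^2+\frac{\hat q_2}{mD(\hat q_2)^2}\le v^2\zeta+\varepsilon.$$
Let $N'$ be binomial with parameters $(m-1,q)$. Since $1/D$ is convex and decreasing,
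$$\mathbb E\zeta=q\,\mathbb E\frac1{D((N'+1)/m)}\ge\frac q{D(q+1/m)}.$$
Therefore
$$\mathbb E\big[\beta\rho-\tfrac12q\beta^2\big]\ge\tfrac12qv^2\,\mathbb E\zeta-\tfrac12\varepsilon q\ge\frac{\rho^2}{2D(q+1/m)}-\frac{\varepsilon q}2.$$
Integrate and use $\int q\,d\nu\le1$. ∎

### C.2 Proof of Theorem 7

**Excess risk.** By convexity, it suffices to consider one block. Let $\psi=q/(q+\lambda)$. For $x\in B_p$, define
$$h_x(a)=\int y_x\psi\chi(a)\,d\nu,\qquad\hat h_x(a)=\int y_x\hat\psi\chi(a)\,d\nu=\langle x,T(a)\rangle.$$
Both are linear in $x$ and bounded by one, and $h=\hat h_{\hat x}$. Let $\bar x$ minimize $f(h_x)$ over $B_p$, and put $\Delta=f(h_{\hat x})-f(h_{\bar x})$.

*Step 1: the shrunken problem is learned to accuracy $O(\varepsilon)$.* Let
$$e=|\hat\psi-\psi|(q+\hat q_1)=|\hat q_1-q|\,\frac{\lambda(q+\hat q_1)}{(q+\lambda)(\hat q_1+\lambda)},\qquad\eta=\sup_{x\in B_p}\int|y_x|e\,d\nu.$$
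The fraction is at most $\min\{1,(q+\hat q_1)/\lambda\}\le\sqrt{(q+\hat q_1)/\lambda}$. Hence $\mathbb Ee^2\le q/m$, and Cauchy–Schwarz gives
$$\mathbb Ee\le\sqrt{q/m}\,\sqrt{2q/\lambda}=\sqrt{2\varepsilon}\,q.$$
By Lemma 11, $\mathbb E\eta=O(\varepsilon)$.

For every $x\in B_p$, the average of $|\hat h_x-h_x|$ is at most $\eta$, both under $P$ and over $S_1$. The definition of $\hat x$ therefore implies
$$f_{S_1}(h_{\hat x})\le f_{S_1}(h_{\bar x})+2\eta+2\varepsilon.$$
Symmetrization and contraction, with independent uniform signs $\sigma_i$, give
$$\mathbb E\Delta\le2\mathbb E\eta+2\varepsilon+2\,\mathbb E\sup_{x\in B_p}\int|y_x|e'\,d\nu,\qquad e'=\psi\,\Big|\frac1m\sum_{i=1}^m\sigma_i\chi(a_i)\Big|.$$
Since $\psi\le\min\{1,\sqrt{q/\lambda}\}$, we have $\mathbb Ee'^2\le q/m$ and $\mathbb Ee'\le\sqrt\varepsilon\,q$. Lemma 11 yields $\mathbb E\Delta=O(\varepsilon)$.

*Step 2: the loss caused by shrinking.* Let $x^*$ minimize $f$ over $B_p$. Write $y=y_{x^*}$ and
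$$u(a)=\langle x^*,a\rangle-h_{x^*}(a)=\int y(1-\psi)\chi(a)\,d\nu.$$
We have $(1-\psi)q\le\min\{q,\lambda\}$. Apply (3), split at $|y|=\sqrt\varepsilon$, and use (2) and (4):
$$\|u\|_P^2\le\int y^2\min\{q,\lambda\}\,d\nu\le\varepsilon+\frac p{p-2}\lambda\varepsilon^{1-p/2}=O(\varepsilon).$$

Let $\bar r=-b\phi'(bh_{\bar x}(a))$ and $r'=-b\phi'(bh_{\hat x}(a))$. Optimality of $\bar x$ means that $\mathbb E_P[\bar r(h_x-h_{\bar x})]\le0$ for all $x\in B_p$. Every convex function with a $1$-Lipschitz derivative satisfies
$$\phi(t')\ge\phi(t)+\phi'(t)(t'-t)+\tfrac12(\phi'(t')-\phi'(t))^2.$$
These two facts give
$$\|r'-\bar r\|_P^2\le2\Delta,\qquad f(x^*)\ge f(h_{\bar x})-\mathbb E_P[\bar ru].$$
Also $\|r-r'\|_P^2\le\|h-h_{\hat x}\|_P^2\le2\eta$, so $\|r-\bar r\|_P^2\le4\Delta+4\eta$. Consequently,
$$f(h)-f(x^*)\le\eta+\Delta+\mathbb E_P[\bar ru]\le3\eta+3\Delta+\tfrac12\|u\|_P^2+\mathbb E_P[ru].$$
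Since $\mathbb E_P[ru]=\int y(1-\psi)\rho\,d\nu$, Lemma 8 gives
$$\mathbb E\,\delta f(h+g)\le O(\varepsilon)+\mathbb E\int\Big(y(1-\psi)\rho-\frac{\rho^2}{2D(q+1/m)}\Big)d\nu.\tag{10}$$

*Step 3: the gain covers the loss.* Since $|\rho|\le q$, the region $|y|\le\varepsilon$ contributes at most $\varepsilon$ to the integral in (10). Elsewhere, completing the square bounds the integrand by $\frac12y^2(1-\psi)^2D(q+1/m)$.

By (4), $1/m\le\sqrt{\lambda/m}=\lambda\sqrt\varepsilon\le\varepsilon^{p-1}$. Thus $D(q+1/m)\le q+\sqrt{\lambda q}+3\varepsilon^{p-1}$. Using $1-\psi=\lambda/(q+\lambda)$, we obtain
$$(1-\psi)^2D(q+1/m)\le2\min\{\lambda,\sqrt{\lambda q}\}+3\varepsilon^{p-1}.$$
By (2) and (4),
$$\varepsilon^{p-1}\int_{|y|>\varepsilon}y^2d\nu=O(\varepsilon),\qquad\lambda\int_{|y|>\sqrt\varepsilon}y^2d\nu=O(\varepsilon).$$

It remains to integrate $y^2\sqrt{\lambda q}\le\varepsilon q+\lambda y^4/\varepsilon$ over $E=\{\varepsilon<|y|\le\sqrt\varepsilon\}$. For this it suffices to show $\lambda\int_Ey^4d\nu\le8\varepsilon^2$.

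- If $p\le7/2$, the second bound in (2) gives $\int_Ey^4d\nu\le8\varepsilon^{2-p/2}$. Use $\lambda\le\varepsilon^{p/2}$.
- If $p>7/2$, then $y^4\le\sqrt\varepsilon|y|^3$ on $E$, and the first bound in (2) gives $\int_Ey^4d\nu\le7\varepsilon^{7/2-p}$. Use $\lambda\le\varepsilon^{p-3/2}$.

The right-hand side of (10) is therefore $O(\varepsilon)$, which proves Statement 1.

**Stability.** Put $\Gamma=\varepsilon^{1-p}/m=\lambda\varepsilon^{2-p}$. By (4), $\varepsilon\le\Gamma$, and hence $\lambda\le\Gamma^{p-1}$. Replace one example of a block, and mark the resulting objects with primes. We show that $h+g$ changes by at most $24\Gamma$ at every point of $B_s$.

*Case 1: the example is in $S_2$.* Then $h$ is unchanged, and $\beta$ changes only on a set of $\nu$-measure at most two. At a point of this set, assume by symmetry that $\hat q_2\le\hat q_2'$. Since $D(v)/v$ is decreasing,
$$\hat q_2\big(D(\hat q_2')-D(\hat q_2)\big)\le(\hat q_2'-\hat q_2)D(\hat q_2)\le D(\hat q_2)/m.$$
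Together with $|\hat\rho|\le\hat q_2$, this gives
$$|\beta-\beta'|\le\frac{|\hat\rho-\hat\rho'|}{D(\hat q_2')}+|\hat\rho|\,\frac{D(\hat q_2')-D(\hat q_2)}{D(\hat q_2)D(\hat q_2')}\le\frac3{mD(\hat q_2')}\le3\Gamma.$$
Hence $\|g-g'\|_\infty\le6\Gamma$.

*Case 2: the example is in $S_1$.* Say that $(a_1,b_1)$ is replaced by $(a_1',b_1')$. Define $w\in\mathbb R^d$ by
$$w_j=\int_0^1|\hat q_1-\hat q_1'|(j,t)\,dt\le\frac{|a_{1j}|+|a_{1j}'|}m,$$
so that $\|w\|_s\le2/m$. Since $|\hat\psi-\hat\psi'|\le|\hat q_1-\hat q_1'|/(\hat q_1+\lambda)$, we have, coordinatewise,
$$|T(a)-T'(a)|\le\frac w\lambda\quad(a\in B_s),\qquad\frac1m\sum_{i=1}^m|T(a_i)-T'(a_i)|\le w.\tag{11}$$

For $x\in B_p$, the gradient of $F-F'$ is a sum of three terms, which we bound in $\ell_s$-norm.

- The replaced example contributes at most $2/m$.
- Changing the vectors $T(a_i)$, $i\ge2$, with their scalar coefficients held fixed, contributes at most $\|w\|_s\le2/m$, by (11).
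- Changing the coefficients $\phi'(b_i\langle x,T(a_i)\rangle)$ contributes at most $\sum_j|x_j|w_j\le2/m$, by smoothness and (11).

So $F-F'$ is $(6/m)$-Lipschitz. By Lemma 13, the exact minimizers are at distance at most $(6\cdot2^{p-2}\lambda)^{1/(p-1)}\le6\Gamma$. By the same lemma, each approximate minimizer is within $2\varepsilon$ of the exact one. Thus $\|\hat x-\hat x'\|_p\le10\Gamma$, and (11) gives
$$\|h-h'\|_\infty\le10\Gamma+\|w\|_s/\lambda\le12\Gamma.$$
Each residual changes by at most $12\Gamma$. Hence $|\hat\rho-\hat\rho'|\le12\Gamma\hat q_2$ and $\|g-g'\|_\infty\le12\Gamma$.

In both cases $h+g$ changes by at most $24\Gamma$. There are at least $n/(4m)$ blocks, and only one is affected. All predictions lie in $[-2,2]$, where $\phi$ is $2$-Lipschitz. Therefore
$$\mathcal E_{\rm stab}\le2\cdot24\Gamma\cdot\frac{4m}n=\frac{192\,\varepsilon^{1-p}}n.\qquad∎$$

### C.3 Proof of Corollary 9

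The lower bounds follow from Theorems 4 and 6.

For the upper bounds, suppose first that $\gamma n<192$. The zero predictor is $0$-stable and has excess risk at most one, which suffices for both claims. Assume from now on that $\gamma n\ge192$.

Run Algorithm 1 with the largest $m\le n/2$ such that $192\,\varepsilon_m^{1-p}\le\gamma n$. Either $m=\lfloor n/2\rfloor$ and $\varepsilon_m\asymp\varepsilon_n$, or
$$\varepsilon_m\le2\varepsilon_{m+1}\lesssim(\gamma n)^{-1/(p-1)}.$$
Theorem 7 gives the upper bound on $\mathcal M_n(\gamma)$.

For linear predictors, take $\lfloor n/m\rfloor$ disjoint blocks of $m$ examples. On each block, minimize the empirical risk plus $m^{-1/p}\|x\|_p^p$ over $B_p$, as in [VMR24]. By Lemma 13, replacing one example moves the minimizer by at most $2m^{-1/p}$. By (1), its expected excess risk is at most $3m^{-1/p}$. The average of the minimizers is linear, obeys the same risk bound, and is $(4m^{1-1/p}/n)$-stable. The largest $m\le n$ with $4m^{1-1/p}\le\gamma n$ gives risk $O((\gamma n)^{-1/(p-1)}+n^{-1/p})$. ∎
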